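# On the Lipschitz stability and the estimation of a pruned medial axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The medial axis of a set $C\subset\mathbb R^d$ is usually pruned before it is estimated. The best available stability bounds for a pruned axis under Hausdorff perturbations are of Hölder type. We show that, for $0<\beta<\lambda$ and bounded sets with inradius between $\lambda$ and 1, one can select a set $\mathcal S(C)$ between the $\lambda$-medial axis and the $\beta$-medial axis which has the homotopy type of the inner parallel body $I_\lambda(C)$ and is a Lipschitz function of it. Here inner parallel bodies are compared, together with their complements, in the Hausdorff metric. This holds in every dimension, with no regularity assumption. If $\lambda$ is not a critical value of the distance to the boundary, $\mathcal S(C)$ is then Lipschitz stable under small Hausdorff perturbations of the complement of $C$. If also $I_\lambda(C)$ is connected and $d\le3$, a variant is Lipschitz stable in the Gromov–Hausdorff metric as well. A second, explicit pruning has these properties in all dimensions, up to logarithmic factors.

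For uniform samples on $r$-convex sets with a uniform non-criticality bound at level $\lambda$, the plug-in estimator of $\mathcal S(C)$ converges at rate $(\log n/n)^{2/(d+1)}$. When $\lambda$ and that bound are small enough, this rate is minimax, while the $\lambda$-medial axis cannot be estimated faster than $n^{-1/(d+1)}$.

*AMS subject classifications:* 62G05, 62G20, 68U05.

*Keywords:* Medial axis, inner parallel body, set estimation, $r$-convexity, Gromov–Hausdorff distance.

## 1. Introduction

*The problem and the earlier work.*

Cuevas, Llop and Pateiro-López [10] studied how to recover the central part of a set $C$ from a random sample drawn inside it. They considered two versions of this notion: the $\lambda$-medial axis $M_\lambda(C)$ of Chazal and Lieutier [8], and the inner parallel body $I_\lambda(C)$. For each they proved a continuity theorem, and hence the consistency of plug-in estimators. The theorem for $I_\lambda(C)$ holds in any dimension under a mild condition. The one for $M_\lambda(C)$ is planar and needs hypotheses on the unknown axis. This contrast raises a question: can the medial axis be pruned so that it is no harder to estimate than the inner parallel body?

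The existing theory points to a loss of accuracy; see [2] for a survey of the instability of the medial axis. The bound for $M_\lambda$ in [8] is one-sided and of square-root type. The strongest two-sided results that we know are those of Lieutier and Wintraecken [18]. Under a non-criticality assumption, their $(\lambda,\alpha)$-medial axis preserves the homotopy type. A perturbation of size $\epsilon$ moves it by $O(\epsilon^{1/2})$ in the Hausdorff metric, and by $O(\epsilon^{1/4})$ in the Gromov–Hausdorff metric.

Lipschitz bounds are known for perturbations that are small $C^{1,1}$ diffeomorphisms [11], but the errors of the usual set estimators are not of this kind. Aaron [1] obtained the rate $(\log n/n)^{2/(d+1)}$ for smooth sets, under further regularity conditions on the axis. Zhang, Crooks and Orlando [22] replace the axis by a stable function. Pruning by burning has been shown to be unstable [6].

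*The contents of this paper.*

We answer the question affirmatively. The square-root loss comes from the pruning rule, and an arbitrarily small relaxation of the threshold removes it.

For sets with inradius in $[\lambda,1]$ and any $0<\beta<\lambda$, Theorem 1 gives a rule with
$$M_\lambda(C)\subset\mathcal S(C)\subset M_\beta(C)$$
which is a Lipschitz function of $I_\lambda(C)$ and has the same homotopy type. For $d\le3$ it also gives a Lipschitz bound in the Gromov–Hausdorff metric, for non-critical $\lambda$ and connected $I_\lambda(C)$. Theorem 2 gives a rule in closed form with both bounds, under the same assumptions, in every dimension, at the price of logarithmic factors.

Theorem 3 gives the rates of estimation for $r$-convex sets at non-critical levels. It also shows that $M_\lambda$ itself cannot have these properties. Section 3 describes an algorithm for the explicit rule.

*Notation and definitions.*

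Let $d\ge2$ and let $C\subset\mathbb R^d$ be bounded. Put $R_C(x)=d(x,C^c)$. Let $\Gamma_C(x)$ be the set of points of $\overline{C^c}$ nearest to $x$, and let $F_C(x)$ be the radius of the smallest ball containing $\Gamma_C(x)$. The *medial axis*, the *$\lambda$-medial axis* and the *inner parallel body* are
$$M(C)=\{F_C>0\},\qquad M_\lambda(C)=\{F_C\ge\lambda\},\qquad I_\lambda(C)=\{R_C\ge\lambda\}.$$

We fix $0<\beta<\lambda\le1$ and work in the class $\mathcal C$ of bounded sets with $\lambda\le\max R_C\le1$. The upper bound is a choice of unit. A *pruning* is a rule $\mathcal P$ assigning to each $C\in\mathcal C$ a non-empty compact set $\mathcal P(C)\subset I_\lambda(C)$.

We write $d_H$ for the Hausdorff distance, and $d_{GH}$ for the Gromov–Hausdorff distance between sets endowed with their intrinsic (shortest path) metrics. Inner parallel bodies are compared through the pseudometric
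$$\rho(C,D)=\max\{d_H(I_\lambda(C),I_\lambda(D)),\ d_H(I_\lambda(C)^c,I_\lambda(D)^c)\}.$$
Since $d(x,I_\lambda(C)^c)=(R_C(x)-\lambda)_+$, the second term equals $\|\max(R_C,\lambda)-\max(R_D,\lambda)\|_\infty$. The first term gives $R_D\ge\lambda-\rho(C,D)$ on $I_\lambda(C)$. Hence
$$|R_C-R_D|\le2\rho(C,D)\quad\text{on } I_\lambda(C)\cup I_\lambda(D).\tag{1}$$

We recall some standard facts about $f_C=R_C^2/2$; see [8,17]. The function $f_C-|\cdot|^2/2$ is concave, and the superdifferential of $f_C$ is $\partial f_C(x)=x-\operatorname{conv}\Gamma_C(x)$. Every $v\in\partial f_C(x)$ satisfies $|v|\le R_C(x)$ and
$$R_C(y)^2\le R_C(x)^2+2\langle v,y-x\rangle+|y-x|^2\quad\text{for all }y.\tag{2}$$
Let $\nabla f_C(x)$ be the element of least norm in $\partial f_C(x)$. If it is non-zero, $f_C$ increases at rate $|\nabla f_C(x)|$ in its direction. The function $|\nabla f_C|$ is lower semicontinuous, and
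$$F_C^2=R_C^2-|\nabla f_C|^2.\tag{3}$$
In particular, $M_\beta(C)$ is closed.

The *critical values* of $R_C$ are its positive values at points where $\nabla f_C=0$. For $0<\mu\le\lambda/2$, we call $\lambda$ *$\mu$-regular for $C$* if
$$|\nabla f_C(x)|\ge\mu R_C(x)\quad\text{whenever }|R_C(x)-\lambda|\le\mu.$$
By compactness, every non-critical $\lambda$ is $\mu$-regular for some $\mu$. If $(0,\lambda]$ contains no critical value, then $I_\lambda(C)$ has the homotopy type of $\operatorname{int}(C)$; see [16].

## 2. Stability properties of the pruned axes: Applications

The following quantities are used throughout:
$$\alpha=\frac{\beta+\lambda}2,\qquad c=\sqrt{\lambda^2-\alpha^2},\qquad\eta=\frac{\alpha^2-\beta^2}8,\qquad\Lambda=\frac2{\lambda-\beta}.$$
Note that $\Lambda\ge2$, $1/c\le\Lambda$ and $1/\eta\le8\Lambda^2$. We also put
$$u_C=\sqrt{\max(R_C,\lambda)^2-\alpha^2}.$$
For $C\in\mathcal C$ this function takes values in $[c,1]$.

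Our plan is to enlarge $M_\lambda$ until it is closed under the following operation: perturb the set slightly, and then climb the new distance function for a time proportional to the perturbation. Section 2.1 shows that such a closure property implies stability. The main task, in Section 2.2, is to show that no number of repetitions leads out of $M_\beta$.

### 2.1. Ascent steps and absorbing prunings

We climb by proximal steps [19], which are a discrete version of Lieutier's flow [17]. It will be important to allow non-Euclidean norms.

A norm $N$ and a number $0<a\le1/2$ form an *admissible pair* if
$$|\cdot|\le N\le(1+\eta)|\cdot|\quad\text{and}\quad N^2-2a|\cdot|^2\text{ is convex}.$$
The dual norm $H$ then satisfies $|\cdot|/(1+\eta)\le H\le|\cdot|$. The Euclidean norm is admissible with any $a\le1/2$.

For $C\in\mathcal C$ and $0<h\le a$ define
$$T_h^C(y)=\operatorname*{argmax}_z\Big\{f_C(z)-\frac{N(z-y)^2}{2h}\Big\},\qquad T_0^C(y)=y.$$

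**Lemma 1.** *The point $z=T_h^C(y)$ is well defined and depends continuously on $(h,y)$. If $h>0$ and $s=N(z-y)$, there is $v\in\partial f_C(z)$ with*
$$s=hH(v)\le h,\qquad f_C(z)-f_C(y)\ge\tfrac h2H(v)^2,\tag{4}$$
$$R_C(z)^2-R_C(y)^2\ge2H(v)s-s^2.\tag{5}$$
*If $N$ is Euclidean, $T_h^C(y)$ is $(1+2h)$-Lipschitz in $y$ and 2-Lipschitz in $h$.*

**Proof.** The objective is strongly concave, because $f_C-|\cdot|^2/2$ is concave and $N^2/(2h)-|\cdot|^2$ is convex. So the maximizer exists and is unique. It is characterized by the existence of $v\in\partial f_C(z)$ which is a subgradient of $N^2/(2h)$ at $z-y$. This means that $s=hH(v)$ and $\langle v,z-y\rangle=H(v)s$.

Comparing the objective at $z$ and at $y$ gives (4), and (2) gives (5). Continuity follows from uniqueness and from $|z-y|\le h$.

In the Euclidean case the characterization reads $z-hv=y$. By (2), $\langle v-v',z-z'\rangle\le|z-z'|^2$ whenever $v'\in\partial f_C(z')$. Hence $T_h^C$ has Lipschitz constant at most $1/(1-h)\le1+2h$. Finally, $z=T_{h'}^C(y+(h-h')v)$, which gives $|z-T_{h'}^C(y)|\le2|h-h'|$. ∎

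Define
$$Z(C)=\{x\in I_\lambda(C):H(v)\le u_C(x)\text{ for some }v\in\partial f_C(x)\}.$$
By (3), $M_\lambda(C)\subset Z(C)$.

Now let $x\in I_\lambda(C)$, $v\in\partial f_C(x)$ and $\sigma=H(v)/u_C(x)$. Then
$$\sigma\le1+\eta\quad\Longrightarrow\quad x\in M_\beta(C).\tag{6}$$
Indeed, in that case (3) gives $F_C(x)^2\ge\alpha^2-((1+\eta)^4-1)\ge\alpha^2-8\eta=\beta^2$. Also, by (2),
$$R_C(y)^2-\alpha^2\le\big(u_C(x)+\max(\sigma,1)N(y-x)\big)^2\quad\text{for all }y.\tag{7}$$

Let $\tau$ be a function on $(0,a]$ with $0<\tau(h)\le h$. We call a pruning $\mathcal P$ *absorbing, with tolerance $\tau$*, if for all $C,D\in\mathcal C$:

- **(A1)** $Z(C)\subset\mathcal P(C)$.
- **(A2)** If $x\in\mathcal P(C)$, $0<h\le a$, $\rho(C,D)\le\tau(h)$, $|y-x|\le\tau(h)$ and $T_h^D(y)\in I_\lambda(D)$, then $T_h^D(y)\in\mathcal P(D)$.

The idea of transferring paths between two pruned axes by climbing, which we use in part (c) below, comes from [18].

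**Proposition 1.** *Let $\mathcal P$ be absorbing with tolerance $\tau$, let $C,D\in\mathcal C$, and let $h,h'\in(0,a]$.*

*(a) We have $d_H(\mathcal P(C),\mathcal P(D))\le\rho(C,D)+1$. If $\rho(C,D)\le\tau(h)$, then $d_H(\mathcal P(C),\mathcal P(D))\le2h$.*

*(b) The inclusion $\mathcal P(C)\subset I_\lambda(C)$ is a homotopy equivalence.*

*(c) Let $\lambda$ be $\mu$-regular for $C$ and $D$, and put $\kappa=\mu^2\lambda/64$. Suppose that $\rho(C,D)\le\kappa\tau(h)$ and $2h\le\kappa\tau(h')$. Then $\mathcal P(C)$ and $\mathcal P(D)$ are homotopy equivalent. If also $N$ is Euclidean and $I_\lambda(C)$ is connected, then*
$$d_{GH}(\mathcal P(C),\mathcal P(D))\le24(1+G)h'.$$
*Here $G$ is the larger of the two intrinsic diameters. It is bounded in terms of $d$, $\kappa\tau(a)$ and the diameters of $C$ and $D$.*

**Proof.** (a) Take $x\in\mathcal P(C)$ and $y\in I_\lambda(D)$ with $|y-x|\le\rho(C,D)$.

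Let $z$ maximize $u_D(z)-|z-y|$ over $I_\lambda(D)$. Then $|z-y|\le1$. Moreover $|\nabla f_D(z)|\le u_D(z)$, since otherwise a small move along $\nabla f_D(z)$ would increase the objective. So $z\in Z(D)\subset\mathcal P(D)$.

If $\rho(C,D)\le\tau(h)$, then $T_h^D(y)\in I_\lambda(D)$ by (4). By (A2) this point belongs to $\mathcal P(D)$, and it lies within $2h$ of $x$. Exchanging $C$ and $D$ gives both bounds.

(b) By (4) and (A2), each $T_h^C$ maps $I_\lambda(C)$ into itself and $\mathcal P(C)$ into itself. If $y\in I_\lambda(C)$ and $T_a^C(y)\notin Z(C)$, this step increases $f_C$ by at least $ac^2/2$. Since $f_C\le1/2$, the iterate $(T_a^C)^k$ maps $I_\lambda(C)$ into $\mathcal P(C)$ when $k>1/(ac^2)$. The maps $(T_h^C)^k$, $0\le h\le a$, join this iterate to the identity on both spaces.

(c) We first show that the condition $T_h^D(y)\in I_\lambda(D)$ in (A2) is automatic, for any $h\in(0,a]$, if $\rho(C,D)$ and $|y-x|$ are at most $\kappa\tau(h)$.

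In that case $R_D(y)\ge\lambda-2\kappa h$. Suppose that $z=T_h^D(y)$ has $R_D(z)<\lambda$. Then $f_D(z)-f_D(y)<2\kappa\lambda h$. On the other hand, $R_D(z)\ge R_D(y)\ge\lambda-\mu$, so regularity gives $H(v)\ge\mu\lambda/4$ in (4). Thus $f_D(z)-f_D(y)\ge h\mu^2\lambda^2/32=2\kappa\lambda h$, a contradiction.

It follows that $\Phi=T_h^D$ maps $\mathcal P(C)$ into $\mathcal P(D)$, and that $\Psi=T_h^C$ maps $\mathcal P(D)$ into $\mathcal P(C)$.

It also follows that any $x,x'\in\mathcal P(C)$ with $|x-x'|\le\kappa\tau(h')$ are joined in $\mathcal P(C)$ by the following path. First follow $T_s^C(x)$ for $0\le s\le h'$. Then follow the image of the segment $[x,x']$ under $T_{h'}^C$. Finally follow $T_s^C(x')$ backwards.

This path depends continuously on $(x,x')$. Since $|x-\Psi\Phi x|\le2h$, the map $\Psi\Phi$ is homotopic to the identity. The same holds for $\Phi\Psi$.

Now let $N$ be Euclidean and $I_\lambda(C)$ connected, so that both pruned sets are connected. By Lemma 1, the path just described has length at most $6h'$.

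Take a maximal $\kappa\tau(a)/3$-separated subset of either pruned set. The graph joining its points at distance at most $\kappa\tau(a)$ is connected, and each edge can be replaced by a path of length at most $6a$. This bounds $G$.

For the intrinsic metrics $d_C,d_D$ of the pruned sets we get
$$d_D(\Phi x,\Phi x')\le(1+2h)\,d_C(x,x'),$$
$$d_C(x,x')\le d_C(\Psi\Phi x,\Psi\Phi x')+12h'\le(1+2h)\,d_D(\Phi x,\Phi x')+12h'.$$
Also $d_D(y,\Phi\Psi y)\le6h'$ for $y\in\mathcal P(D)$. So $\Phi$ is a $(2hG+12h')$-isometry. The existence of an $\epsilon$-isometry implies $d_{GH}\le2\epsilon$ [5, Cor. 7.3.28], and the bound follows. ∎

### 2.2. A Lipschitz pruning

Fix an admissible pair $(N,a)$. A *chain* is a finite sequence $(C_i,x_i)$, $0\le i\le k$, with $C_i\in\mathcal C$, $x_i\in I_\lambda(C_i)$ and $x_0\in Z(C_0)$, such that for each $i\ge1$ there are $h_i\in(0,a]$ and $y_i\in\mathbb R^d$ with
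$$\rho(C_{i-1},C_i)\le ah_i,\qquad|y_i-x_{i-1}|\le ah_i,\qquad x_i=T_{h_i}^{C_i}(y_i).$$
Chains are analogous to the pseudo-orbits used in dynamics [9]. We define
$$\mathcal S(C)=\overline{\{x:\text{some chain ends at }(C,x)\}}.\tag{8}$$

This pruning is absorbing with tolerance $\tau(h)=ah/2$. Chains with $k=0$ give (A1). For (A2), take a chain ending at $(C,x')$ with $|x'-x|\le ah/2$, and extend it by one step.

It remains to choose $(N,a)$ so that $\mathcal S(C)\subset M_\beta(C)$. The next lemma extracts a finite-dimensional configuration from any chain that leaves $M_\beta$. In this subsection, the constants in $O(\cdot)$ are bounded by an absolute power of $\Lambda$.

**Lemma 2.** *Let $a\le\Lambda^{-q}$, where $q$ is a sufficiently large absolute constant. Suppose that a chain ends at $(C,x)$ with $x\notin M_\beta(C)$. Then, for every $\ell$ in $J=[1+\sqrt a,\,1+\eta-\sqrt a]$, there are $g(\ell),w(\ell)\in\mathbb R^d$ such that*
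$$H(g(\ell))=\ell+O(a),\qquad N(w(\ell))\le1+O(a),\qquad\langle g(\ell),w(\ell)\rangle\ge\ell-O(a),\tag{9}$$
$$\langle g(\ell'),w(\ell)\rangle\le\ell+O(a)\quad\text{for }\ell,\ell'\in J\text{ with }\ell'\ge\ell+\sqrt a.\tag{10}$$

**Proof.** *Step 1: inequalities along the chain.* Let $v_0$ be given by the definition of $Z(C_0)$. For $i\ge1$ let $v_i$ be given by Lemma 1. Put
$$U_i=u_{C_i}(x_i),\qquad g_i=v_i/U_i,\qquad\sigma_i=H(g_i).$$
Then $|g_i|\le1/c$ and $\sigma_0\le1$. By (6), $\sigma_k>1+\eta$. Restarting the chain at the last index with $\sigma_i\le1$, we may assume that $\sigma_i>1$ for all $i\ge1$.

The step lengths $s_i=N(x_i-y_i)=h_iU_i\sigma_i$ then satisfy $ch_i\le s_i\le h_i\le a$. Let $t_i=\sum_{j>i}s_j$ be the remaining length. For $i<j$,
$$N(x_j-x_i)\le(1+O(a))(t_i-t_j),\qquad\rho(C_i,C_j)\le O(a)(t_i-t_j).\tag{11}$$

By (1), $|R_{C_i}(y_i)-R_{C_{i-1}}(x_{i-1})|\le3ah_i$. Together with (5), this gives
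$$2U_i(U_i-U_{i-1})\ge U_i^2-U_{i-1}^2\ge2U_i\sigma_is_i-O(a)s_i.$$
Therefore
$$U_i-U_{i-1}\ge(\sigma_i-O(a))s_i.\tag{12}$$
In particular $U_i$ is increasing, and $t_0\le2$.

Next apply (2) to $C_i$ at the points $x_i$ and $x_j$. Using (1), (11) and $U_j^2-U_i^2\ge2U_i(U_j-U_i)$, we obtain, for all $i$ and $j$,
$$U_j-U_i\le\langle g_i,x_j-x_i\rangle+O(a+|t_i-t_j|)\,|t_i-t_j|.\tag{13}$$

*Step 2: the average slope grows slowly.* For $i<k$ put
$$m_i=\frac{U_k-U_i}{t_i},\qquad w_i=\frac{x_k-x_i}{t_i}.$$
By (7), (1) and (11),
$$U_k^2\le\big(U_i+\max(\sigma_i,1)N(x_k-x_i)\big)^2+O(a)t_i.$$
Since $U_i\ge c$, it follows that
$$m_0\le1+O(a),\qquad m_i\le\sigma_i+O(a)\quad(1\le i<k).\tag{14}$$
By (12), $m_{k-1}\ge1+\eta-O(a)$.

For $1\le i<k$ we have the identity $t_{i-1}(m_i-m_{i-1})=s_im_i-(U_i-U_{i-1})$. So (12) and (14) give
$$m_i-m_{i-1}\le\frac{s_i}{t_{i-1}}\big(m_i-\sigma_i+O(a)\big)\le O(a)\frac{s_i}{t_{i-1}}.\tag{15}$$
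Since $s_i/t_{i-1}\le\log(t_{i-1}/t_i)$, summation gives $m_j-m_i\le O(a)\log(t_i/t_j)$ for $i<j<k$. Using $e^{-t}\le2/t^2$ for $t>0$, we conclude that
$$i<j<k,\quad m_j-m_i\ge\sqrt a/2\quad\Longrightarrow\quad t_j\le O(a)\,t_i.\tag{16}$$
Thus distinct values of the average slope are reached at widely separated scales.

*Step 3: first crossings.* For $\ell\in J$ we have $m_0+\sqrt a/2\le\ell\le m_{k-1}$. Let $i=i(\ell)\ge1$ be the first index with $m_i\ge\ell$. Put $g(\ell)=g_i$ and $w(\ell)=w_i$.

By (15), $m_i=\ell+O(a)$. As $m_i>m_{i-1}$, the first inequality in (15) gives $\sigma_i\le m_i+O(a)$. With (14), this yields $\sigma_i=\ell+O(a)$. The bound on $N(w_i)$ follows from (11).

By (16), $t_i=O(a)$. So (13) with $j=k$ gives $\langle g_i,w_i\rangle\ge m_i-O(a)$. This proves (9).

Now let $\ell'\ge\ell+\sqrt a$ and $j=i(\ell')$. Then $j>i$, and $t_j\le O(a)t_i$ by (16). Inequality (13), with the indices exchanged, gives
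$$\langle g_j,x_j-x_i\rangle\le U_j-U_i+O(a)t_i\le(m_i+O(a))t_i.$$
Also $|\langle g_j,x_k-x_j\rangle|=O(t_j)\le O(a)t_i$. Adding and dividing by $t_i$ proves (10). ∎

Roughly speaking, (9) and (10) say that every $\ell\in J$ is a critical value of $H$ on the boundary of one convex set, the convex hull of the vectors $g(\ell)$. A theorem of Sard type should therefore exclude them.

For the Euclidean norm we use the following known fact, which is related to the results of Ferry [13] and Bates [3]. We include its short proof.

**Lemma 3.** *Let $W$ be a compact subset of the sphere $S^2$, and let $\phi:W\to\mathbb R$ satisfy $|\phi(w)-\phi(w')|\le|w-w'|^2$. Then $\phi(W)$ has Lebesgue measure zero.*

**Proof.** Using finitely many charts, we may assume that $W\subset\mathbb R^2$ and $|\phi(w)-\phi(w')|\le K|w-w'|^2$. Such a function maps planar null sets to null sets.

Fix an integer $m$ and a density point $w$ of $W$. For small $s$, every point of $B(w,s)$ is within $s/m$ of $W$. Any $w'\in W\cap B(w,s)$ can then be reached from $w$ by $m$ jumps in $W$, each of length at most $3s/m$. So $|\phi(w')-\phi(w)|\le9Ks^2/m$.

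By Vitali's theorem, almost all of $W$ is covered by disjoint discs of this kind with radii at most 1. Their total area is bounded independently of $m$. Hence the measure of $\phi(W)$ is at most a constant times $1/m$, and $m$ is arbitrary. ∎

We can now prove the main result.

**Theorem 1.** *Let $d\ge2$ and $0<\beta<\lambda\le1$. There is a pruning $\mathcal S$ such that, for all $C,D\in\mathcal C$:*

*(a) $M_\lambda(C)\subset\mathcal S(C)\subset M_\beta(C)$.*

*(b) The inclusion $\mathcal S(C)\subset I_\lambda(C)$ is a homotopy equivalence.*

*(c) $d_H(\mathcal S(C),\mathcal S(D))\le L\,\rho(C,D)$, where $L\le(2/(\lambda-\beta))^{p}$ and $p$ depends only on $d$.*

*(d) If $\lambda$ is $\mu$-regular for $C$ and $D$, and $\rho(C,D)\le\delta_0$, then $\mathcal S(C)$ and $\mathcal S(D)$ are homotopy equivalent.*

*If $d\le3$, there is also a pruning $\mathcal S$ which commutes with isometries, satisfies (a)–(d) with some finite $L=L(\beta,\lambda)$, and has the following further property.*

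*(e) In the situation of (d), if $I_\lambda(C)$ is connected, then*
$$d_{GH}(\mathcal S(C),\mathcal S(D))\le K(1+G)\,\rho(C,D).$$

*Here $G$ is as in Proposition 1, and $\delta_0>0$ and $K$ depend only on $d,\beta,\lambda,\mu$.*

**Proof.** It suffices to find an admissible pair for which every chain ends in $M_\beta$. Indeed, the pruning (8) then satisfies (a), because $M_\beta(C)$ is closed. The other claims follow from Proposition 1 with $\tau(h)=ah/2$, as follows.

Write $\rho=\rho(C,D)$; if it is zero, use arbitrarily small positive numbers in its place. For (c), take $h=2\rho/a$ when $\rho\le a^2/2$, and use the bound $\rho+1$ otherwise. This gives $L=3/a^2$. For (d) and (e), take $h=2\rho/(a\kappa)$ and $h'=4h/(a\kappa)$.

*Arbitrary dimension.* Choose a symmetric $\eta/4$-net $V$ of the unit sphere with $|V|\le2(1+8/\eta)^d$. Let $Q$ be the norm with unit ball $\operatorname{conv}V$, so that $|\cdot|\le Q\le(1+\eta/2)|\cdot|$. Define
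$$N^2=Q^2+2a|\cdot|^2.$$
For $a\le\eta/2$ the pair $(N,a)$ is admissible, and $Q\le N\le(1+a)Q$.

Suppose that $a\le\Lambda^{-q}$ and that some chain ends outside $M_\beta$. Take $g(\ell)$ and $w(\ell)$ from Lemma 2. Dividing $w(\ell)$ by $1+O(a)$ preserves (9) and (10). So we may assume that it is a convex combination,
$$w(\ell)=\sum_{e\in V}\omega_e(\ell)\,e.$$
By (9), $|\langle g(\ell),e\rangle|\le\ell+O(a)$ for all $e\in V$. Define the *type* of $\ell$ to be
$$V(\ell)=\{e\in V:\langle g(\ell),e\rangle\ge\ell-\sqrt a\}.$$
Since $\langle g(\ell),w(\ell)\rangle\ge\ell-O(a)$, the weights $\omega_e(\ell)$ with $e\notin V(\ell)$ have sum $O(\sqrt a)$.

If $V(\ell)=V(\ell')$ and $\ell'\ge\ell+\sqrt a$, this fact and (10) give
$$\ell'-O(\sqrt a)\le\langle g(\ell'),w(\ell)\rangle\le\ell+O(a).$$
So the levels of any one type lie in an interval of length $O(\sqrt a)$.

Each type is the intersection of $V$ with a half-space. By the Sauer–Shelah lemma there are at most $(|V|+1)^{d+1}$ types. Therefore
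$$\eta-2\sqrt a\le(|V|+1)^{d+1}\,O(\sqrt a).$$
This is false for $a=\Lambda^{-p'}$ if $p'=p'(d)$ is large enough. That choice of $a$ proves the first assertion, including the bound on $L$.

*Dimension at most three.* Take $N=|\cdot|$, so that (8) commutes with isometries. Suppose that chains ending outside $M_\beta$ exist for a sequence of values $a\to0$.

By a diagonal extraction, the vectors of Lemma 2 converge for every rational $\ell\in(1,1+\eta)$. By (9), the limits satisfy $|w(\ell)|=1$ and $g(\ell)=\ell w(\ell)$. By (10), $\ell'\langle w(\ell'),w(\ell)\rangle\le\ell$ for $\ell<\ell'$. Hence
$$\ell'-\ell\le\frac{\ell'}2|w(\ell')-w(\ell)|^2\le|w(\ell')-w(\ell)|^2.$$

So the function $w(\ell)\mapsto\ell$ is well defined, and it extends continuously to the closure $W\subset S^{d-1}\subset S^2$ of its domain. The extension satisfies the hypothesis of Lemma 3. Its image is compact and therefore equals $[1,1+\eta]$, a contradiction. ∎

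**Remark 1.** Lemma 3 fails on $S^3$. This is the same threshold of dimension as in the results of Ferry [13] and Fu [14] on level sets of distance functions, which are recalled in [10]. A polyhedral norm avoids the obstruction because its unit ball has finitely many faces. In exchange, we lose the almost non-expansive steps on which (e) depends. We do not know whether (e) can be achieved for $d\ge4$. The next result achieves it up to logarithms.

### 2.3. An explicit pruning

Let $\psi(0)=0$, $\psi(t)=t$ for $t\ge2$, and
$$\psi(t)=t\Big(1+\eta-\frac{\eta}{\log(2e/t)}\Big)\quad\text{for }0<t\le2.$$
This function is increasing and 2-Lipschitz, and $t\le\psi(t)\le(1+\eta)t$. Define
$$\mathcal E(C)=\{x\in I_\lambda(C):u_C(w)-u_C(x)\le\psi(|w-x|)\text{ for all }w\in I_\lambda(C)\}.\tag{17}$$
Thus a centre is discarded when a sufficiently larger inscribed ball lies nearby. The form of the rule recalls Ekeland's principle [12] and the scale axis [15]. Here the stability comes from the slow decrease of $\psi(t)/t$.

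Put
$$\Delta_C(y)=\sup_{w\in\mathbb R^d}\{u_C(w)-u_C(y)-\psi(|w-y|)\}\ge0.$$
Since $u_C=c$ outside $I_\lambda(C)$, we have $\mathcal E(C)=I_\lambda(C)\cap\{\Delta_C=0\}$. The function $u_C$ is $(1/c)$-Lipschitz, and $|u_C-u_D|\le\rho(C,D)/c$. Hence
$$|\Delta_C(x)-\Delta_D(y)|\le\frac3c\big(\rho(C,D)+|x-y|\big).\tag{18}$$

**Lemma 4.** *Let $N$ be Euclidean, let $a=a(\beta,\lambda)\le1/e$ be small enough, and put $\tau(h)=ah/\log^2(1/h)$. Suppose that $D\in\mathcal C$, $0<h\le a$,*
$$\Delta_D(y)\le6\tau(h)/c,\qquad R_D(y)\ge\lambda-2\tau(h),$$
*and that $z=T_h^D(y)$ lies in $I_\lambda(D)$. Then $z\in\mathcal E(D)$.*

**Proof.** Write $u=u_D$ and $\tau=\tau(h)$. Take $v$ and $s$ from Lemma 1, and put $\sigma=|v|/u(z)$.

Suppose that some $w\in I_\lambda(D)$ satisfies $u(w)-u(z)>\psi(t)$, where $t=|w-z|$. Then $0<t<1$, and (7) gives $\sigma>\psi(t)/t\ge1$. In particular $ch\le s\le h$.

We have $u(y)^2\le R_D(y)^2-\alpha^2+4\tau$. So (5) yields
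$$u(z)-u(y)\ge\frac{u(z)^2-u(y)^2}{2u(z)}\ge\sigma s-\frac{h^2+4\tau}{2c}.$$
Since $|w-y|\le t+s\le2$, we obtain
$$\begin{aligned}\Delta_D(y)+\frac{h^2+4\tau}{2c}&\ge(t+s)\Big(\frac{\psi(t)}t-\frac{\psi(t+s)}{t+s}\Big)\\&=\eta\int_t^{t+s}\frac{(t+s)\,d\xi}{\xi\log^2(2e/\xi)}\ \ge\ \frac{\eta s}{2\log^2(4e/s)}.\end{aligned}$$
In the last step we kept only $\xi\ge t+s/2$. Therefore
$$\frac{8ah}{c\log^2(1/h)}\ge\frac{\eta ch}{2\log^2(4e/(ch))}-\frac{h^2}{2c}.$$
For small $h$ the right-hand side is at least $\eta ch/(4\log^2(1/h))$. This is a contradiction if $a$ is small enough. ∎

**Theorem 2.** *Let $d\ge2$ and $0<\beta<\lambda\le1$. The pruning $\mathcal E$ commutes with isometries and satisfies (a), (b) and (d) of Theorem 1. If $C,D\in\mathcal C$ and $\rho=\rho(C,D)\le\delta_1$, then*
$$d_H(\mathcal E(C),\mathcal E(D))\le K_1\,\rho\log^2(1/\rho),$$
*where $\delta_1>0$ and $K_1$ depend only on $\beta,\lambda$.*

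*If $\lambda$ is $\mu$-regular for $C$ and $D$, $I_\lambda(C)$ is connected and $\rho\le\delta_2$, then*
$$d_{GH}(\mathcal E(C),\mathcal E(D))\le K_2(1+G)\,\rho\log^4(1/\rho),$$
*where $\delta_2>0$ and $K_2$ depend only on $\beta,\lambda,\mu$. Both bounds are read as zero when $\rho=0$.*

**Proof.** Take $N$ Euclidean. By (7) and $\psi(t)\ge t$, we have $Z(C)\subset\mathcal E(C)$.

Let $x\in\mathcal E(C)$. If $\nabla f_C(x)\ne0$, letting $w\to x$ in that direction gives $|\nabla f_C(x)|\le(1+\eta)u_C(x)$. So $x\in M_\beta(C)$ in all cases, by (6).

Lemma 4 and (18) give (A2), with the tolerance of that lemma. Now apply Proposition 1. For the Hausdorff bound take $h=\rho\log^2(1/\rho)/a$. For part (c) of the proposition take $h=\rho\log^2(1/\rho)/(a\kappa)$ and $h'=2h\log^2(1/h)/(a\kappa)$. ∎

### 2.4. Stability under perturbations of the set

At a regular level, $\rho$ is controlled by the error in the distance function. The last assertion of the next lemma is a form of the stability of critical functions in [7].

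**Lemma 5.** *Let $\lambda$ be $\mu$-regular for $C\in\mathcal C$, and let $D$ be bounded with $R_D\le1$. Suppose that $|R_C-R_D|\le\epsilon\le\mu^2\lambda/32$ on $I_{\lambda/2}(C)\cup I_{\lambda/2}(D)$. Then $D\in\mathcal C$, $\rho(C,D)\le\epsilon/\mu$, and $\lambda$ is $\mu/2$-regular for $D$.*

**Proof.** Suppose that $\lambda-\mu\le R_C(x)<R_C(x)+t\le\lambda+\mu$. We claim that there is $y$ with
$$R_C(y)\ge R_C(x)+t,\qquad|y-x|\le t/\mu.\tag{19}$$
For $0<\mu'<\mu$, maximize $\min(R_C(y),R_C(x)+t)-\mu'|y-x|$ over $y$. A maximizer has $R_C(y)\ge R_C(x)$ and $|y-x|\le t/\mu'$. Regularity rules out $R_C(y)<R_C(x)+t$. Letting $\mu'\to\mu$ proves the claim.

We have $I_{\lambda+\epsilon}(C)\subset I_\lambda(D)\subset I_{\lambda-\epsilon}(C)$. By (19), $I_\lambda(D)$ is non-empty and within Hausdorff distance $\epsilon/\mu$ of $I_\lambda(C)$. The second term in $\rho$ is at most $\epsilon$.

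Finally, let $|R_D(x)-\lambda|\le\mu/2$, and take $y$ from (19) with $t=\mu^2\lambda/4$. By (2),
$$\frac{3t}4\le t-2\epsilon\le R_D(y)-R_D(x)\le\frac{|\nabla f_D(x)|}{R_D(x)}\,\frac t\mu+\frac{t^2}{\mu^2\lambda}.$$
The last term equals $t/4$. So $|\nabla f_D(x)|\ge\mu R_D(x)/2$. ∎

**Corollary 1.** *Let $\lambda$ be $\mu$-regular for $C\in\mathcal C$. If $D$ is bounded, $R_D\le1$ and $\epsilon=d_H(C^c,D^c)\le\mu^2\lambda/32$, then*
$$d_H(\mathcal S(C),\mathcal S(D))\le L\epsilon/\mu.$$
*If $d\le3$ and $I_\lambda(C)$ is connected, the second pruning of Theorem 1 also satisfies $d_{GH}(\mathcal S(C),\mathcal S(D))=O(\epsilon)$ as $\epsilon\to0$.*

**Proof.** We have $\epsilon=\|R_C-R_D\|_\infty$, so Lemma 5 and Theorem 1 apply. The bound on $G$ in Proposition 1 uses only the Euclidean diameters of the pruned sets, and these stay bounded as $\epsilon\to0$. ∎

**Remark 2.** For $d\le3$, the critical values of the distance to a compact set have Lebesgue measure zero [14]. So, for every bounded set in the plane or in space with inradius at most 1, Corollary 1 applies at almost every $\lambda$ below the inradius, for some $\mu$.

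### 2.5. Applications to estimation

We first record the consequence for consistency. As in [10], a compact set is called regular if it is the closure of its interior.

**Corollary 2.** *Let $C,C_n\subset\mathbb R^d$ be regular compact sets with $d_H(C_n,C)\to0$ and $d_H(\partial C_n,\partial C)\to0$. Suppose that $\max R_C<1$ and that $I_\lambda(C)$ is non-empty and regular. Then $\mathcal S(C_n)\to\mathcal S(C)$ and $\mathcal E(C_n)\to\mathcal E(C)$ in the Hausdorff metric.*

**Proof.** Under these hypotheses, Theorem 2 of [10] states that $I_\lambda(C_n)\to I_\lambda(C)$ and $\partial I_\lambda(C_n)\to\partial I_\lambda(C)$. For non-empty compact sets $A,B$ one has $d_H(A^c,B^c)\le d_H(A,B)+d_H(\partial A,\partial B)$; see (7) in [10]. Thus $C_n\in\mathcal C$ eventually and $\rho(C_n,C)\to0$. Apply Theorems 1 and 2. ∎

This covers the Devroye–Wise estimator, under the sampling conditions of [10, Corollary 2], in any dimension and with no hypothesis on the medial axis.

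*The $r$-convex hull estimator*

A set is *$r$-convex* if its complement is a union of open balls of radius $r$. Let $\mathcal K$ be the class of $r$-convex sets $C\in\mathcal C$ which are contained in $[0,4]^d$ and for which $\lambda$ is $\mu$-regular. These sets may have corners.

Let $X_1,\dots,X_n$ be independent and uniform on $C$. Their $r$-convex hull $C_n$ is the complement of the union of all open $r$-balls containing no sample point. We estimate $\mathcal S(C)$ by $\mathcal S(C_n)$, and use $\{X_1\}$ if $I_\lambda(C_n)$ is empty. Outer expectations are understood where necessary.

**Theorem 3.** *Let $\epsilon_n=(\log n/n)^{2/(d+1)}$. There are positive constants $K,\gamma,n_0$, depending only on $d,r,\beta,\lambda,\mu$, such that the following hold for $n\ge n_0$.*

*(a) For every $C\in\mathcal K$, with probability at least $1-n^{-2}$,*
$$d_H(\mathcal S(C_n),\mathcal S(C))\le K\epsilon_n,$$
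*and $\mathcal S(C_n)$ is homotopy equivalent to $I_\lambda(C)$. If $d\le3$ and $I_\lambda(C)$ is connected, the second pruning of Theorem 1 satisfies the same bound for $d_{GH}$ on this event. Also,*
$$\sup_{C\in\mathcal K}\mathbb E\,d_H(\mathcal S(C_n),\mathcal S(C))\le K\epsilon_n.$$

*Suppose in addition that $\lambda\le1/2$ and $\mu\le\min(\lambda/4,\,1/(2\sqrt d))$. Below, the infima are over all estimators.*

*(b) For every rule $\mathcal P$ with $M_\lambda(C)\subset\mathcal P(C)\subset M(C)$ on $\mathcal K$,*
$$\inf_{\hat A}\sup_{C\in\mathcal K}\mathbb E\,d_H(\hat A,\mathcal P(C))\ge\gamma\epsilon_n.$$

*(c) For the $\lambda$-medial axis itself,*
$$\inf_{\hat A}\sup_{C\in\mathcal K}\mathbb E\,d_H(\hat A,M_\lambda(C))\ge\gamma n^{-1/(d+1)}.$$

**Proof.** (a) Balls form a Vapnik–Chervonenkis class. By the $\epsilon$-net theorem [4], with probability at least $1-n^{-2}$, every open ball of probability at least $K_d\log n/n$ contains a sample point. We work on this event.

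Since $C_n\subset C$, we have $R_{C_n}\le R_C$. Put $r_0=\min(r,\lambda/2)$. Suppose that $R_{C_n}(x)<R_C(x)-\epsilon$ for some $x\in I_{\lambda/2}(C)$ and $0<\epsilon\le r_0$. Then an open $r$-ball $B$ without sample points contains a point $z$ with $|z-x|<R_C(x)-\epsilon$.

Inside $B(x,R_C(x))$ there is an open $r_0$-ball whose centre is within $r_0-\epsilon$ of $z$. Inside $B$ there is one whose centre is within $r_0$ of $z$. The centres are at most $2r_0-\epsilon$ apart. So the intersection of these two balls, which lies in $B\cap C$, has volume at least a dimensional constant times $r_0^{(d-1)/2}\epsilon^{(d+1)/2}$.

This is impossible if $\epsilon$ is a large multiple of $\epsilon_n$. Hence $R_C-R_{C_n}\le K'\epsilon_n$ on $I_{\lambda/2}(C)$. Lemma 5 and Theorem 1 now give the claims on our event, since $G$ is uniformly bounded by Proposition 1. Off the event, the Hausdorff loss is at most $4\sqrt d$.

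For the lower bounds we perturb the box $D_0=[0,2]\times[0,4]^{d-1}$. Where $0<R_{D_0}<1$, the directions to the nearest boundary points are mutually orthogonal. So $|\nabla f_{D_0}|\ge R_{D_0}/\sqrt d$ there, and $\lambda$ is $2\mu$-regular for $D_0$.

Remove from $D_0$ an open $r$-ball contained in $\{x_1<\epsilon\}$. The resulting set is $r$-convex, and its distance function differs from $R_{D_0}$ by at most $\epsilon$. By Lemma 5 it belongs to $\mathcal K$ for small $\epsilon$. The volume removed is $O(\epsilon^{(d+1)/2})$.

(b) Write points as $(t,z)\in\mathbb R\times\mathbb R^{d-1}$. Choose $z_1,\dots,z_m\in[3/2,5/2]^{d-1}$ at mutual distances at least $3\sqrt{(1+r)\epsilon}$, with $m$ of order $\epsilon^{-1/2}$. Let $B_j$ be the open $r$-ball centred at $(\epsilon-r,z_j)$, and put $D_j=D_0\setminus B_j$.

In $D_j$, the point $p_j=(1+\epsilon/2,z_j)$ has the two opposite nearest points $(\epsilon,z_j)$ and $(2,z_j)$. So $p_j\in M_\lambda(D_j)$.

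Let $k\ne j$, and let $x=(t,z)$ satisfy $|x-p_j|<\epsilon/2$. Then $t>1$ and $|z-z_k|^2\ge2(1+r)\epsilon$, which gives $d(x,B_k)\ge1$. So $x$ has a single nearest point on $\partial D_k$, namely $(2,z)$. It follows that
$$d_H(\mathcal P(D_j),\mathcal P(D_k))\ge\epsilon/2.$$

Let $P_j$ be the law of the sample on $D_j$. Then
$$\mathrm{KL}(P_j,P_0)=n\log\frac{\operatorname{vol}D_0}{\operatorname{vol}D_j}=O(n\epsilon^{(d+1)/2}).$$
By Fano's inequality [21, Ch. 2], any test between $P_1,\dots,P_m$ has maximal error probability at least
$$1-\frac{\max_j\mathrm{KL}(P_j,P_0)+\log2}{\log m}.$$
This is at least $1/2$ if $\epsilon$ is a small multiple of $\epsilon_n$ and $n$ is large. Every estimator therefore has maximal risk at least $\epsilon/8$.

(c) Let $e_1,e_2$ be the first two coordinate vectors. For small $\theta>0$ put
$$t=\lambda\sqrt{\frac2{1+\sin\theta}},\qquad x=(t,t,2,\dots,2),\qquad\nu=-\cos\theta\,e_1+\sin\theta\,e_2.$$
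Obtain $D_\theta$ by removing from $D_0$ the open $r$-ball centred at $x+(t+r)\nu$. This ball lies in $\{x_1<(t+r)(1-\cos\theta)\}$. So $D_\theta\in\mathcal K$, and the volume removed is $O(\theta^{d+1})$.

The points $x-te_2$ and $x+t\nu$ belong to $\Gamma_{D_\theta}(x)$, and they are $2\lambda$ apart. Thus $x\in M_\lambda(D_\theta)$.

Within distance $1/4$ of $x$, the set $M_\lambda(D_0)$ coincides with $\{y:y_1=y_2\ge\sqrt2\lambda\}$. The two $\lambda$-medial axes are therefore at Hausdorff distance at least $\sqrt2\lambda-t$, which is of order $\theta$.

The total variation distance between the two sample laws is $O(n\theta^{d+1})$. It is at most $1/2$ when $\theta$ is a small multiple of $n^{-1/(d+1)}$. Le Cam's two-point argument [21, Ch. 2] completes the proof. ∎

**Remark 3.** The rate $\epsilon_n$ is the one at which the $r$-convex hull estimates a smooth boundary [20]. The sets in the proof of (c) satisfy $\rho(D_0,D_\theta)=O(\theta^2)$. So, for $\lambda\le1/2$, no stability exponent above $1/2$ is possible for $M_\lambda$, even at a rectangle. In particular, one cannot take $\beta=\lambda$ in Theorem 1.

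## 3. Computational issues

Definition (8) involves all chains of sets, and we give no algorithm for it. The pruning $\mathcal E$ can be approximated in any dimension from values of the distance transform alone.

**Algorithm 1.** Approximate $\mathcal E(C)$ at resolution $\delta$.

1. Choose a finite set $X\subset I_\lambda(C)$ with $d_H(X,I_\lambda(C))\le\delta$.
2. Compute $u_C(x)$ for each $x\in X$.
3. Return the set $\mathcal E_\delta$ of those $x\in X$ for which $u_C(w)-u_C(x)\le\psi(|w-x|)+3\delta/c$ for all $w\in X$.

Step 3 uses at most $|X|^2$ comparisons.

**Proposition 2.** *There are $\delta_3>0$ and $K_3$, depending only on $\beta,\lambda$, such that for all $C\in\mathcal C$ and $0<\delta\le\delta_3$,*
$$d_H(\mathcal E_\delta,\mathcal E(C))\le K_3\,\delta\log^2(1/\delta).$$

**Proof.** Each point of $\mathcal E(C)$ is within $\delta$ of some $x\in X$. By (18), $\Delta_C(x)\le3\delta/c$, so $x\in\mathcal E_\delta$.

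Conversely, let $x\in\mathcal E_\delta$. Replacing each $w\in I_\lambda(C)$ by a nearest point of $X$ shows that $\Delta_C(x)\le6\delta/c$. Take $a$ and $\tau$ from Lemma 4, and put $h=\delta\log^2(1/\delta)/a$. For small $\delta$ we have $h\le a$ and $\tau(h)\ge\delta$. Lemma 4 then gives $T_h^C(x)\in\mathcal E(C)$, and this point lies within $h$ of $x$. ∎
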